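\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KA}{\mathit{KA}}
\newcommand{\noi}{\noindent}

\begin{document}

\begin{center}
{\Large\textbf{Equivalent characterizations of Chaitin, strong, and energy\\[1mm]
partial randomness for a recursively enumerable real}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noi\textbf{Abstract.}
The recursively enumerable (r.e.) reals are the limits of computable increasing sequences of rationals. For a computable $T\in(0,1]$, Tadaki characterized the weakly Chaitin $T$-random r.e.\ reals by nine equivalent conditions, and proposed doing the same for Chaitin $T$-randomness. We solve this problem for every computable $T\in(0,1)$, with a counterpart of each of the nine conditions. For the same $T$, we characterize two still stronger properties of an r.e.\ real, strong $T$-randomness and $T$-energy randomness, by its speed of convergence. These two results are instances of a general comparison between the a priori complexity of a noncomputable r.e.\ real and the convergence of Chaitin's $\Omega$. We also show, for the same $T$, that the form of Tadaki's conditions has to change. Neither Chaitin nor strong $T$-randomness amounts to dominating a fixed class of r.e.\ reals, and strong $T$-randomness is not determined by the program-size complexity of the prefixes up to an additive constant.
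\end{quotation}

\begin{quotation}
\noi\textit{Key words\/}: algorithmic randomness, recursively enumerable real, partial randomness, Chaitin's $\Omega$ number, a priori complexity, energy randomness
\end{quotation}

\section{Introduction}

An \textit{approximation} of a real $\alpha$ is a computable, strictly increasing sequence of rationals with limit $\alpha$, and $\alpha$ is \textit{recursively enumerable} (r.e.) if it has one. An r.e.\ real is Martin-L\"of random exactly when its approximations converge as slowly as possible \cite{Sol75,CHKW01,KS01}. Tadaki \cite{T08,T09} extended this theorem, in all its forms, to weak Chaitin $T$-randomness (Theorem~\ref{tadaki} below). For a computable $T\in(0,1)$, however, that notion is only the last member of a hierarchy:
\[
\text{$T$-energy random}\Rightarrow\text{strongly $T$-random}\Rightarrow
\text{Chaitin $T$-random}\Rightarrow\text{weakly Chaitin $T$-random}.
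\]
The concluding section of \cite{T08} asks for a version of the theorem for Chaitin $T$-randomness.

In this paper we characterize all three stronger notions. The results are easiest to compare in terms of a universal probability $m$. If $T\in(0,1)$ is computable and $\{a_t\}$ is any approximation of $\alpha\in(0,1)$, then
\begin{align*}
\alpha\text{ is Chaitin $T$-random}&\iff m(t)=o\bigl((\alpha-a_t)^T\bigr),\\
\alpha\text{ is strongly $T$-random}&\iff \textstyle\sum_{u\ge t}m(u)=O\bigl((\alpha-a_t)^T\bigr),\\
\alpha\text{ is $T$-energy random}&\iff \textstyle\sum_{t}m(t)(\alpha-a_t)^{-T}<\infty.
\end{align*}
The full lists of equivalent conditions are Theorems~\ref{chaitin}, \ref{strong}, and \ref{energy}, our main results. The last two rest on Theorem~\ref{comparison}, which for a noncomputable r.e.\ real allows any computable function of $n$ in place of the complexity bound $Tn$.

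Section~\ref{preliminaries} collects the preliminaries, and Section~\ref{previous} reviews Tadaki's theorem and later work. We state our results in Section~\ref{new} and finish their proofs in Section~\ref{proofs}. Section~\ref{limits} shows that Tadaki's conditions on domination and on program-size complexity cannot keep their form throughout the hierarchy. Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{preliminaries}

\subsection{Basic notation}

Strings are binary, and are identified with natural numbers in the length-lexicographic order. We write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$, and $[\sigma]$ for the interval $[0.\sigma,\,0.\sigma+2^{-\abs{\sigma}})$. The strings of length $\abs{\sigma}$ just before and just after $\sigma$ are $\sigma^-$ and $\sigma^+$. If one of them does not exist, the terms that involve it are omitted.

For a real $\alpha$, the string $\alpha_n$ consists of the first $n$ bits of the expansion of $\alpha-\lfloor\alpha\rfloor$ with infinitely many zeros. We call these strings the prefixes of $\alpha$. Given $n$ and a rational within $O(2^{-n})$ of $\alpha$, a bounded number of further bits determines $\alpha_n$; we use this without comment. We write $x_t\asymp y_t$ if $x_t=O(y_t)$ and $y_t=O(x_t)$.

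Throughout, $T$ is a \emph{computable} real with $0<T\le1$. The functions $n\mapsto\lfloor Tn\rfloor$ and $n\mapsto\lfloor n/T\rfloor$ are then computable.

\subsection{Algorithmic information theory}

See \cite{C75,C87,DH10} for the following facts. A \textit{computer} is a partial recursive function on strings with prefix-free domain. It is \textit{optimal} if it simulates each computer with a bounded increase in the length of programs. We fix an optimal computer $U$, and $H(\sigma)$ is the length of a shortest $U$-program for $\sigma$. In the conditional complexity $H(\tau\mid\sigma)$, the string $\sigma$ itself is given as an auxiliary input.

A nonnegative function $r$ is \textit{lower-computable} if it is the pointwise limit of a computable nondecreasing sequence $r_t$ of nonnegative rational-valued functions. We put $m(\sigma)=2^{-H(\sigma)}$. This is a \textit{universal probability}: it is lower-computable, its sum is at most $1$, and every lower-computable function with finite sum is $O(m)$.

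Among the lower-computable functions $\mu$ on strings with $\mu(\sigma0)+\mu(\sigma1)\le\mu(\sigma)\le1$, there is one, $M$, such that all the others are $O(M)$. The \textit{a priori complexity} is $\KA(\sigma)=-\log_2M(\sigma)$.

For an optimal computer $V$, let
\[
\Omega_V(T)=\sum_{p\in\Dom V}2^{-\abs{p}/T},\qquad \Omega_V=\Omega_V(1),\qquad \Omega=\Omega_U.
\]
The real $\Omega$ is Martin-L\"of random, and $H(\Omega_n)-n\to\infty$. We fix an approximation $\{\omega_t\}$ of $\Omega$ with $\omega_0>0$, and put
\[
R(t)=\Omega-\omega_t.
\]

\subsection{Partial randomness}

\begin{definition}
A real $\alpha$ is
\begin{enumerate}
\item weakly Chaitin $T$-random if $H(\alpha_n)\ge Tn-O(1)$;
\item Chaitin $T$-random if $H(\alpha_n)-Tn\to\infty$;
\item strongly $T$-random if $\KA(\alpha_n)\ge Tn-O(1)$;
\item $T$-energy random, where $T<1$, if $\sum_n2^{Tn-\KA(\alpha_n)}<\infty$.\qed
\end{enumerate}
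\end{definition}

The first two notions are due to Tadaki \cite{T02}, and they coincide for $T=1$. The third is the strong Martin-L\"of $T$-randomness of Calude, Staiger, and Terwijn \cite{CST06}. By Reimann \cite{R08}, it is equivalent to randomness for some probability measure $\mu$ with $\mu([\sigma])=O(2^{-T\abs{\sigma}})$. Reimann and Stephan \cite{RS05} separated these three notions. Diamondstone and Kjos-Hanssen \cite{DK12} defined the fourth as randomness for some measure of finite Riesz $T$-energy. Its equivalence with (iv) is the theorem of Miller and Rute \cite{MR18}.

A \textit{Martin-L\"of $T$-test} is a uniformly r.e.\ sequence of sets $S_k$ of strings with $\sum_{\sigma\in S_k}2^{-T\abs{\sigma}}\le2^{-k}$. A real is \textit{Martin-L\"of $T$-random} if no such test has a prefix of it in every $S_k$. A \textit{Solovay $T$-test} is an r.e.\ set $S$ with $\sum_{\sigma\in S}2^{-T\abs{\sigma}}<\infty$. A real is \textit{Solovay $T$-random} if every such test contains only finitely many of its prefixes.

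The sets $\{\sigma\mid H(\sigma)<T\abs{\sigma}+c\}$, $c\in\N$, are Solovay $T$-tests. By the universality of $m$, every Solovay $T$-test is contained in one of them. This gives the following known fact (see \cite{CST06,RS05}).

\begin{theorem}\label{solovaytest}
A real is Chaitin $T$-random if and only if it is Solovay $T$-random.\qed
\end{theorem}

\section{Previous results on the partial randomness of an r.e.\ real}\label{previous}

An r.e.\ real $\alpha$ \textit{dominates} an r.e.\ real $\beta$ if they have approximations $\{a_t\}$ and $\{b_t\}$ with $\beta-b_t=O(\alpha-a_t)$. In that case $H(\beta_n)\le H(\alpha_n)+O(1)$ \cite{Sol75}. From the classical theory we need the following.

\begin{theorem}[\cite{Sol75,CHKW01,KS01}]\label{classical}
If $V$ is optimal, $\{v_t\}$ is an approximation of $\Omega_V$, and $\{b_t\}$ is an approximation of a real $\beta$, then $\beta-b_t=O(\Omega_V-v_t)$.\qed
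\end{theorem}

\begin{corollary}\label{remainder}\hfill
\begin{enumerate}
\item If a computable nondecreasing sequence $\{b_t\}$ of rationals converges to $\beta$, then $\beta-b_t=O(R(t))$.
\item If $\{v_t\}$ is an approximation of $\Omega_V$ with $V$ optimal, then $\Omega_V-v_t\asymp R(t)$. In particular, $R(g(t))\asymp R(t)$ for each computable increasing $g\colon\N\to\N$.
\item $R(t)\asymp\sum_{u\ge t}m(u)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply the theorem to $b_t-2^{-t}$. Part (ii) is immediate. For (iii), we have $\omega_{u+1}-\omega_u=O(m(u))$, and the reverse bound on the tails follows from (i) with $b_t=\sum_{u<t}m_t(u)$.
\end{proof}

Following \cite{T08}, an approximation $\{b_t\}$ is \textit{$T$-convergent} if $\sum_t(b_{t+1}-b_t)^T<\infty$, and an r.e.\ real is $T$-convergent if it has such an approximation. An approximation $\{a_t\}$ of $\alpha$ is \textit{$T$-universal} if $\beta-b_t=O(\alpha-a_t)$ for every $T$-convergent approximation $\{b_t\}$, where $\beta=\lim b_t$.

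\begin{theorem}[Tadaki \cite{T08}]\label{tadaki}
For an r.e.\ real $\alpha\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item $\alpha$ is weakly Chaitin $T$-random.
\item $\alpha$ is Martin-L\"of $T$-random.
\item $\alpha$ dominates every $T$-convergent r.e.\ real.
\item $H(\beta_n)\le H(\alpha_n)+O(1)$ whenever $\beta$ is r.e.\ and $T$-convergent.
\item For each $T$-convergent r.e.\ real $\gamma>0$, some rational $q>0$ makes $\alpha-q\gamma$ nonnegative and r.e.
\item $\alpha-\Omega_V(T)$ is nonnegative and r.e.\ for some optimal $V$.
\item $\alpha=\sum_sr(s)^{1/T}$ for some universal probability $r$.
\item All approximations of $\alpha$ are $T$-universal.
\item Some approximation of $\alpha$ is $T$-universal.\qed
\end{enumerate}
\end{theorem}

\begin{theorem}\label{compressible}\hfill
\begin{enumerate}
\item \textup{\cite{T02,T08}} For each optimal $V$, the real $\Omega_V(T)\in(0,1)$ is r.e., $T$-convergent, and weakly Chaitin $T$-random.
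\item \textup{(Tadaki; see \cite[Theorem 4]{T10} and also \cite{CHS11})} If $T<1$, every $T$-convergent r.e.\ real $\beta$ satisfies $H(\beta_n)\le Tn+O(1)$.\qed
\end{enumerate}
\end{theorem}

Thus, for $T<1$, the real $\Omega_V(T)$ satisfies all the conditions of Theorem~\ref{tadaki} and has none of the three stronger properties.

The later work closest to ours is as follows. Calude, Hay, and Stephan \cite{CHS11} represented the weakly Chaitin $T$-random r.e.\ reals as halting probabilities of a wider class of computers. Miyabe, Nies, and Stephan \cite{MNS18} studied partial randomness in the degrees of domination. Kumabe, Miyabe, Mizusawa, and Suzuki \cite{KMMS20} introduced quasi Solovay reducibility, which is domination up to an unspecified power. Together with Imai \cite{IKMMS22}, they showed that an r.e.\ real is complete for it exactly when its effective dimension is positive, and they described the dimension by rates of convergence. The dimension does not see terms $o(n)$ in the complexity, so it cannot distinguish the four notions above. For $T=1$, the relation between moduli of convergence and the terms and tails of $\sum_tm(t)$ is studied by Bienvenu and Shen \cite{BS11} and Andreev \cite{A16}.

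\section{New results on the partial randomness of an r.e.\ real}\label{new}

We begin with two variants of domination. Ratios of remainders tending to $0$ also appear in \cite{BL17,IKMMS22}, and $T$-domination is quasi Solovay reducibility with a prescribed exponent.

\begin{definition}[strong domination, $T$-domination]
An r.e.\ real $\alpha$ strongly dominates an r.e.\ real $\beta$ if they have approximations with $\beta-b_t=o(\alpha-a_t)$. It $T$-dominates $\beta$ if they have approximations with $\beta-b_t=O((\alpha-a_t)^T)$.\qed
\end{definition}

\begin{definition}[strong $T$-universality]
An approximation $\{a_t\}$ of $\alpha$ is strongly $T$-universal if $\beta-b_t=o(\alpha-a_t)$ for every $T$-convergent approximation $\{b_t\}$, where $\beta=\lim b_t$.\qed
\end{definition}

The first theorem answers Tadaki's question. Its conditions (i)--(ix) correspond to those of Theorem~\ref{tadaki}.

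\begin{theorem}[main result I]\label{chaitin}
Let $T\in(0,1)$ be computable, and let $\{a_t\}$ be any approximation of an r.e.\ real $\alpha\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item $\alpha$ is Chaitin $T$-random.
\item $\alpha$ is Solovay $T$-random.
\item $\alpha$ strongly dominates every $T$-convergent r.e.\ real.
\item $H(\alpha_n)-H(\beta_n)\to\infty$ for every $T$-convergent r.e.\ real $\beta$.
\item $\alpha-\gamma$ is r.e.\ for every $T$-convergent r.e.\ real $\gamma$.
\item $\alpha-\Omega_V(T)$ is r.e.\ for every optimal computer $V$.
\item $\alpha=\sum_sr(s)^{1/T}$ for some lower-computable $r$ with $r(s)/m(s)\to\infty$.
\item All approximations of $\alpha$ are strongly $T$-universal.
\item Some approximation of $\alpha$ is strongly $T$-universal.
\item $m(t)=o((\alpha-a_t)^T)$.\qed
\end{enumerate}
\end{theorem}

\begin{theorem}[main result II]\label{strong}
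Let $T\in(0,1]$ be computable, and let $\{a_t\}$ be any approximation of an r.e.\ real $\alpha\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item $\alpha$ is strongly $T$-random.
\item $\alpha$ $T$-dominates every r.e.\ real.
\item $\alpha$ $T$-dominates $\Omega_V$ for some optimal computer $V$.
\item $H(\beta_{\lfloor Tn\rfloor}\mid\alpha_n)=O(1)$ for every r.e.\ real $\beta$.
\item $\sum_{u\ge t}m(u)=O((\alpha-a_t)^T)$.
\item $\beta-b_t=O((\alpha-a_t)^T)$ for every approximation $\{b_t\}$ of every r.e.\ real $\beta$.\qed
\end{enumerate}
\end{theorem}

\begin{theorem}[main result III]\label{energy}
Let $T\in(0,1)$ be computable, and let $\{a_t\}$ be any approximation of an r.e.\ real $\alpha\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item $\alpha$ is $T$-energy random.
\item $\sum_t(b_{t+1}-b_t)(\alpha-a_t)^{-T}<\infty$ for every approximation $\{b_t\}$ of every r.e.\ real.
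\item The series in (ii) converges for some approximation $\{b_t\}$ of some $\Omega_V$ with $V$ optimal.
\item $\sum_tm(t)(\alpha-a_t)^{-T}<\infty$.\qed
\end{enumerate}
\end{theorem}

The last two theorems come from a statement in which $T$ does not occur. For an approximation $\{a_t\}$ of $\alpha$, put
\[
s(n)=\min\{t\mid\alpha-a_t<2^{-n}\},\qquad D_n=R(s(n)).
\]
So $D_n$ is the part of $\Omega$ that is still missing when $\alpha$ has been approximated to within $2^{-n}$.

\begin{definition}[cost function]
A cost function is a map $\varphi\colon\N^+\times[0,\infty)\to[0,\infty)$ that is continuous and nondecreasing in its second argument, and whose values $\varphi(n,u)$ are computable uniformly in $n$ and rational $u$.\qed
\end{definition}

\begin{theorem}[comparison theorem]\label{comparison}
Let $\{a_t\}$ be an approximation of a noncomputable real $\alpha\in(0,1)$. There is $c\in\N^+$ such that, for every cost function $\varphi$,
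\[
\sum_n\varphi(n,cD_n)<\infty\ \Longrightarrow\
\sum_n\varphi(n,M(\alpha_n))<\infty\ \Longrightarrow\
\sum_n\varphi(n,D_n/c)<\infty.
\]
\end{theorem}

\begin{corollary}\label{gauge}
Let $\{a_t\}$ be an approximation of a noncomputable real $\alpha\in(0,1)$, let $\{f(n)\}$ be a computable sequence of reals, and let $p>0$ be computable. Then:
\begin{enumerate}
\item $\KA(\alpha_n)\ge f(n)-O(1)$ if and only if $D_n=O(2^{-f(n)})$.
\item $\KA(\alpha_n)-f(n)\to\infty$ if and only if $D_n=o(2^{-f(n)})$.
\item $\sum_n2^{p(f(n)-\KA(\alpha_n))}<\infty$ if and only if $\sum_n(2^{f(n)}D_n)^p<\infty$.
\end{enumerate}
For $f(n)=Tn$, these equivalences also hold when $\alpha$ is computable.
\end{corollary}

\begin{proof}
For a rational $q>0$, let $\varphi(n,u)=\max\{0,2^{f(n)}u-q\}$. The series $\sum_n\varphi(n,u_n)$ converges if $\limsup2^{f(n)}u_n<q$ and diverges if $\limsup2^{f(n)}u_n>q$. Hence each of $\limsup2^{f(n)}M(\alpha_n)$ and $\limsup2^{f(n)}D_n$ is at most $c$ times the other. This proves (i) and (ii). For (iii), take $\varphi(n,u)=(2^{f(n)}u)^p$.

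If $\alpha$ is computable, so is $s(n)$. Then $M(\alpha_n)$ is bounded away from $0$, and so is $n^2D_n$ by Corollary~\ref{remainder} (iii). For $f(n)=Tn$, all six conditions therefore fail.
\end{proof}

We now derive the main results. Theorem~\ref{comparison} and Theorems~\ref{priority}, \ref{allV}, \ref{pouring}, and \ref{conditional} are proved in the next section.

\begin{proof}[Proof of Theorem \ref{chaitin}]
We follow two groups of implications.

[A] (i) $\Rightarrow$ (iv) $\Rightarrow$ (viii) $\Rightarrow$ (ix) $\Rightarrow$ (iii) $\Rightarrow$ (v) $\Rightarrow$ (ii) $\Rightarrow$ (i).
The first implication follows from Theorem~\ref{compressible} (ii).

The second adapts the observation in \cite{MNS18} that a divergent gap in complexity between r.e.\ reals forces domination. Suppose that (viii) fails. Then $\alpha-a'_t\le C(\beta-b_t)$ for infinitely many $t$, where $C$ is a constant, $\{a'_t\}$ approximates $\alpha$, and $\{b_t\}$ is a $T$-convergent approximation of some $\beta$. For a large such $t$, choose $n$ with $2^{1-n}\le\beta-b_t<2^{2-n}$. From $\beta_n$ we can find $u$ with $\beta-b_u<2^{1-n}$. Then $u>t$, so $\alpha-a'_u<4C2^{-n}$. Hence $H(\alpha_n)\le H(\beta_n)+O(1)$ for infinitely many $n$, and (iv) fails.

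The next two implications are trivial. If $\gamma-c_t=o(\alpha-a'_t)$ for approximations of $\gamma$ and $\alpha$, then $a'_t-c_t$ converges to $\alpha-\gamma$ and is eventually smaller than it. So (iii) implies (v). Theorems~\ref{priority} and \ref{solovaytest} close the cycle.

[B] (v) $\Leftrightarrow$ (vi), and (viii) $\Rightarrow$ (vii) $\Rightarrow$ (i) $\Leftrightarrow$ (x).
By Theorem~\ref{compressible} (i), (v) implies (vi). Theorem~\ref{allV} gives the converse, because $\alpha-\gamma=(\alpha-\Omega_V(T))+(\Omega_V(T)-\gamma)$. By Theorem~\ref{pouring}, (viii) implies (vii).

Assume (vii). From $\alpha_n$ we can find $N\ge n$ with $\sum_{s<N}r(s)^{1/T}>0.\alpha_n-2^{-n}$. Then $r(N)^{1/T}<2^{1-n}$, and so $m(\alpha_n)=O(m(N))=o(2^{-Tn})$. This is (i). The same argument, with $a_N>0.\alpha_n-2^{-n}$, shows that (x) implies (i).

Finally, suppose that $(\alpha-a_t)^T\le Cm(t)$ for infinitely many $t$. A shortest program for such a $t$ yields both $a_t$ and $n=\lfloor H(t)/T\rfloor$, and $\alpha-a_t=O(2^{-n})$. Thus $H(\alpha_n)\le H(t)+O(1)\le Tn+O(1)$ for infinitely many $n$. So (i) implies (x).
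\end{proof}

\begin{proof}[Proof of Theorem \ref{strong}]
By Corollary~\ref{remainder}, each of (v) and (vi) is equivalent to
\begin{equation}\label{star}
R(t)=O\bigl((\alpha-a_t)^T\bigr).
\end{equation}
Taking $t=s(n)$ in \eqref{star} gives $D_n=O(2^{-Tn})$. Conversely, this bound implies \eqref{star}, since $R(t)\le D_n$ when $2^{-n-1}\le\alpha-a_t<2^{-n}$. By Corollary~\ref{gauge} (i), therefore, \eqref{star} is equivalent to (i), whichever approximation of $\alpha$ is used.

Clearly (vi) $\Rightarrow$ (ii) $\Rightarrow$ (iii). By Corollary~\ref{remainder} (ii), condition (iii) gives \eqref{star} for some approximation of $\alpha$, and hence (i).

Under (vi), we can find from $\alpha_n$ a stage $t$ with $\alpha-a_t<2^{1-n}$, and then $\beta-b_t=O(2^{-Tn})$. This gives (iv). By Theorem~\ref{conditional}, (iv) implies $D_n=O(2^{-Tn})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{energy}]
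For any summable sequence $d_t\ge0$,
\[
\sum_{n\ge1}2^{Tn}\sum_{t\ge s(n)}d_t=\sum_td_t\sum_{n\ge1:\ \alpha-a_t<2^{-n}}2^{Tn}.
\]
For large $t$, the last inner sum is $\asymp(\alpha-a_t)^{-T}$. So, by Corollary~\ref{remainder}, each of (ii), (iii), and (iv) is equivalent to $\sum_n2^{Tn}D_n<\infty$. Now apply Corollary~\ref{gauge} (iii) with $p=1$.
\end{proof}

\section{The completion of the proofs of the main results}\label{proofs}

We start with the three steps left open in Theorem~\ref{chaitin}. In the first, an approximation of $\alpha-\gamma$ need not be obtainable effectively from one of $\gamma$. We must therefore defeat all candidates with a single $\gamma$, while using each string of a Solovay test at most once.

\begin{theorem}\label{priority}
If an r.e.\ real $\alpha\in(0,1)$ is not Solovay $T$-random, then there is a $T$-convergent r.e.\ real $\gamma$ such that $\alpha-\gamma$ is not r.e.
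\end{theorem}

\begin{proof}
If $\alpha$ is rational, the noncomputable real $\gamma=\Omega_U(T)$ will do. So let $\alpha$ be irrational, and let $S$ be a Solovay $T$-test containing infinitely many prefixes of $\alpha$. Enumerate $\{\sigma\in S\mid0.\sigma<\alpha\}$ without repetition as $\sigma_0,\sigma_1,\dotsc$. Such a string is a prefix of $\alpha$ exactly when its \textit{right end} $0.\sigma+2^{-\abs{\sigma}}$ exceeds $\alpha$.

Let $W_0,W_1,\dotsc$ be an effective list of the r.e.\ sets of rationals. Each index $e$ holds at most one string at a time. Put $c_0=0$, and at stage $t$ do the following.
\begin{enumerate}
\item Give $\sigma_t$ to the least $e$ that holds no string or holds one with a smaller right end. The string that $e$ held, if any, is discarded for good.
\item For each $e$ holding an unused string $\sigma$, declare $\sigma$ \textit{used} if some $q$ enumerated into $W_e$ by stage $t$ satisfies $q+c_t>0.\sigma$.
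\item Let $c_{t+1}=c_t+2^{-t}+\sum2^{-\abs{\sigma}}$, summed over the strings used at this stage.
\end{enumerate}
Each string is used at most once, so $\sum_t(c_{t+1}-c_t)^T\le\sum_t2^{-Tt}+\sum_{\sigma\in S}2^{-T\abs{\sigma}}<\infty$. Thus $\gamma=\lim c_t$ is a $T$-convergent r.e.\ real.

We show by induction that every $e$ eventually holds a fixed prefix of $\alpha$. Suppose that the smaller indices receive no more strings, and consider the next prefix of $\alpha$ that is enumerated. Either $e$ receives it, or $e$ holds a string whose right end is at least as large. In both cases $e$ now holds a prefix of $\alpha$. From then on, its string can be replaced only by a shorter prefix of $\alpha$, which happens finitely often.

Suppose that $\alpha-\gamma$ is r.e., say $\alpha-\gamma=\sup W_e$. Let $\sigma$ be the final string of $e$. No other index ever holds $\sigma$. Since $0.\sigma<\alpha=\sup W_e+\gamma$, the string $\sigma$ is used at some stage $t$ on account of some $q\in W_e$. Then
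\[
\alpha\ge q+\gamma\ge q+c_t+2^{-\abs{\sigma}}>0.\sigma+2^{-\abs{\sigma}}>\alpha,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{allV}
For every $T$-convergent r.e.\ real $\gamma$, there is an optimal computer $V$ such that $\Omega_V(T)-\gamma$ is r.e.
\end{theorem}

\begin{proof}
Adding an integer, we may assume that $\gamma>0$. By Theorems~\ref{tadaki} and \ref{compressible} (i), $\Omega_U(T)-q\gamma$ is r.e.\ for some rational $q>0$. Choose $k\in\N$ with $2^{k/T}\ge1/q$. Then $2^{k/T}\Omega_U(T)-\gamma$ is r.e.

Choose a finite $F\subset\Dom U$ with $\sum_{p\in\Dom U\setminus F}2^{-\abs{p}}\le2^{-k-1}$. Replace each $p\in F$ by a program of length $\abs{p}+1$, and each other $p\in\Dom U$ by one of length $\abs{p}-k$, keeping the outputs. The new lengths satisfy Kraft's inequality, so by \cite[Theorem 3.2]{C75} they are realized by a computer $V$. It is optimal, and $\Omega_V(T)-2^{k/T}\Omega_U(T)$ is computable.
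\end{proof}

\begin{theorem}\label{pouring}
If all approximations of an r.e.\ real $\alpha>0$ are strongly $T$-universal, then $\alpha=\sum_sr(s)^{1/T}$ for some lower-computable $r$ with $r(s)/m(s)\to\infty$.
\end{theorem}

\begin{proof}
Enumerate $\Dom U$ without repetition as $p_0,p_1,\dotsc$, and put $d_i=2^{-\lfloor\abs{p_i}/T\rfloor}$. Take an approximation $\{a_t\}$ of $\alpha$ with $a_0=0$. Since $\sum_id_i^T<\infty$, we have
\begin{equation}\label{tail}
\sum_{j\ge i}d_j=o(\alpha-a_i).
\end{equation}
For each $k\ge1$ we keep a row of bins $(k,0),(k,1),\dotsc$. The bin $(k,0)$ is unlimited, and $(k,i)$ has capacity $kd_i$ for $i\ge1$. At stage $t$ we pour the amount $2^{-k}(a_{t+1}-a_t)$ into the bins $(k,t),(k,t-1),\dots,(k,0)$ in this order, moving on only when a bin is full. Let $e_i$ be the sum over $k$ of the limiting contents of $(k,i)$. Then $i\mapsto e_i$ is lower-computable, and $\sum_ie_i=\alpha$.

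Suppose that a bin $(k,i)$ with $i\ge1$ is never full. Then everything poured into row $k$ from stage $i$ on stays in the bins $(k,j)$ with $j\ge i$. Hence $2^{-k}(\alpha-a_i)\le k\sum_{j\ge i}d_j$. For each $k$, this holds for only finitely many $i$, by \eqref{tail}. Thus $e_i/d_i\to\infty$.

Put $r(s)=(\sum_{U(p_i)=s}e_i)^T$. If $p_i$ is a shortest program for $s$, then $r(s)/m(s)\ge(e_i/d_i)^T$, and $i\to\infty$ as $s\to\infty$.
\end{proof}

In the rest of this section, $\{a_t\}$ is an approximation of $\alpha\in(0,1)$. Changing finitely many terms affects only finitely many $D_n$, so we assume that $a_0>0$.

\begin{theorem}\label{conditional}
If $H(\Omega_{\lfloor Tn\rfloor}\mid\alpha_n)=O(1)$, then $D_n=O(2^{-Tn})$.
\end{theorem}

\begin{proof}
The real $\alpha$ is irrational, since otherwise $H(\Omega_{\lfloor Tn\rfloor})=O(\log n)$. By assumption, there are uniformly r.e.\ sets $E(\sigma)$, each consisting of at most $L$ strings of length $\lfloor T\abs{\sigma}\rfloor$, with $\Omega_{\lfloor Tn\rfloor}\in E(\alpha_n)$ for all $n$. By searching, we obtain a computable increasing $g$ such that
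\[
(\omega_{g(u)})_{\lfloor Tn\rfloor}\in E\bigl((a_{g(u)})_n\bigr)\qquad\text{for }1\le n\le u.
\]
Put $r_u=R(g(u))$. By Corollary~\ref{remainder} (ii), there is $C\ge2$ with $r_u\le Cr_{u+1}$ and $R(u)\le Cr_u$ for all $u$.

Fix $n$, and let $v=\max\{n,s(n)\}$. For $u\ge v$, the string $(a_{g(u)})_n$ is $\alpha_n$ or $\alpha_n^-$. So the points $\omega_{g(u)}$ with $u\ge v$ lie in at most $2L$ intervals of length $2^{-\lfloor Tn\rfloor}$.

On the other hand, the sequence $\{r_u\}_{u\ge v}$ meets $(C^{-j-1}r_v,C^{-j}r_v]$ for every $j\ge0$. The values $j=0,2,\dots,4L$ give $2L+1$ of our points, at mutual distance at least $C^{-4L}r_v$. Two of them lie in the same interval. Hence $R(v)\le C^{4L+1}2^{-\lfloor Tn\rfloor}$. Since $n^2R(n)$ is bounded away from $0$, we must have $v=s(n)$ for all large $n$.
\end{proof}

We turn to Theorem~\ref{comparison}, and assume from now on that $\alpha$ is noncomputable. Put
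\[
I(\sigma)=[\sigma^-]\cup[\sigma],\qquad M^*(\sigma)=M(\sigma^-)+M(\sigma),\qquad
L_n=\sum_{t:\ a_t\in[\alpha_n]}(\omega_{t+1}-\omega_t).
\]
Thus $L_n=R(t)$ for the first $t$ with $a_t\in[\alpha_n]$.

\begin{lemma}\label{mass}\hfill
\begin{enumerate}
\item $M^*(\alpha_n)\to0$.
\item There is $C_0\in\N^+$ such that $\sum_{\tau\in B}M(\tau)\le C_0R(t)$ for every $t$ and every finite prefix-free set $B$ of strings $\tau$ with $[\tau]\subset(a_t,\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The intervals $I(\alpha_n)$ are nested, so $M^*(\alpha_n)$ is nonincreasing. Suppose that its limit is $\varepsilon>0$. Choose $N$ with $M^*(\alpha_N)<3\varepsilon/2$ and a rational $q\in(3\varepsilon/4,\varepsilon)$. Given $n\ge N$, search for $\sigma$ of length $n$ with $I(\sigma)\subset I(\alpha_N)$ and $M^*(\sigma)>q$. The search ends, as $\alpha_n$ qualifies. The interval $I(\sigma)$ meets $I(\alpha_n)$, since otherwise $M^*(\alpha_N)\ge2q$. So $\abs{0.\sigma-\alpha}\le2^{1-n}$, and $\alpha$ is computable, a contradiction.

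(ii) Let $\ell_t$ be the maximum of $\sum_{\tau\in A}M_t(\tau)$ over the prefix-free sets $A$ of strings $\tau$ with $\abs{\tau}\le t$ and $[\tau]\subset[0,a_t)$. This is a computable nondecreasing sequence of rationals with a limit $\ell\le1$. The union of such an $A$ with $B$ is prefix-free. Since $\alpha$ is irrational, the intervals of $B$ lie in $[0,a_u)$ for all large $u$. Hence $\ell_u\ge\ell_t+\sum_{\tau\in B}M_u(\tau)$ for all large $u$. It follows that $\sum_{\tau\in B}M(\tau)\le\ell-\ell_t$, and Corollary~\ref{remainder} (i) applies.
\end{proof}

The next lemma is the core of the argument. As in Ku\v{c}era and Slaman \cite{KS01}, we place an interval just ahead of the current approximation and wait until it is passed. Its length is chosen greedily, so that a potential just exceeds $1$. Measures built up in stages to reach a prescribed potential also play a central part in Miller and Rute \cite{MR18}. A covering argument of Vitali type then bounds the total length.

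\begin{lemma}\label{core}
Let $c_0=48C_0$. For every cost function $\varphi$, if $\sum_n\varphi(n,c_0L_n)<\infty$, then $\sum_n\varphi(n,M^*(\alpha_n))<\infty$.
\end{lemma}

\begin{proof}
Suppose not. Dividing $\varphi$ by an integer, we may assume that
\begin{equation}\label{assume}
\sum_n\varphi(n,c_0L_n)\le1,\qquad\sum_n\varphi(n,M^*(\alpha_n))=\infty.
\end{equation}
In this proof, $\sigma$ ranges over nonempty strings. We describe a procedure which, given $t_0\in\N$ and a rational $\eta>0$, enumerates rational intervals that cover $\Omega$ and have total length at most
\begin{equation}\label{length}
R(t_0)/4+2\eta.
\end{equation}

\medskip\noi\textit{The procedure.}
The set of strings
\[
S=\Bigl\{x\Bigm|\sum_{\sigma\preceq x}\varphi\bigl(\abs{\sigma},\min\{M^*(\sigma),\eta\}\bigr)>24\Bigr\}
\]
is r.e., uniformly in $\eta$. Let $S_t$ be its finite part enumerated by stage $t$. By \eqref{assume} and Lemma~\ref{mass} (i), $\alpha_N\in S$ for some $N$.

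In round $i=1,2,\dotsc$ we define a stage $t_i$, a string $x_i$, a rational $\delta_i\ge0$, and an interval $J_i$. Write
\[
\varepsilon_i=2^{-i}\eta,\qquad \nu_i(\sigma)=\sum_{1\le j\le i,\ \sigma\preceq x_j}\delta_j.
\]
Search for the least $t\ge t_0$ such that $\omega_t$ lies to the right of $J_1,\dots,J_{i-1}$ and $S_t$ contains a prefix of $a_t$. If it is found, call it $t_i$, and let $x_i$ be the shortest such prefix. Put
\[
\Phi_i(\delta)=\sum_{\sigma\preceq x_i}\varphi\bigl(\abs{\sigma},c_0(\nu_{i-1}(\sigma)+\delta)\bigr).
\]
Since $x_i\in S$, we have $\Phi_i(\delta)>24$ for $\delta\ge\eta$. For $k=1,2,\dotsc$, compute a rational at distance less than $1/2$ from $\Phi_i(k\varepsilon_i)$. Stop at the first $k$ for which it is at least $3/2$, and put $\delta_i=(k-1)\varepsilon_i$. Then
\begin{equation}\label{greedy}
\Phi_i(\delta_i+\varepsilon_i)>1,\qquad\text{and}\qquad\Phi_i(\delta_i)<2\ \text{ if }\delta_i>0.
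\end{equation}
Output $J_i=[\omega_{t_i},\,\omega_{t_i}+\delta_i+\varepsilon_i]$.

\medskip\noi\textit{Some $J_i$ contains $\Omega$.}
Otherwise every $J_i$ lies to the left of $\Omega$. For all large $t$, the string $\alpha_N$ is in $S_t$ and is a prefix of $a_t$. So every round ends, $t_i\to\infty$, and $x_i\preceq\alpha_N$ for some $i$. Let $1\le n\le\abs{x_i}$. The intervals $J_j$ with $j\le i$ and $\alpha_n\preceq x_j$ are disjoint. They lie in $[\Omega-L_n,\Omega]$, because $a_{t_j}\in[\alpha_n]$. Hence $\nu_{i-1}(\alpha_n)+\delta_i+\varepsilon_i\le L_n$. By \eqref{assume} we get $\Phi_i(\delta_i+\varepsilon_i)\le1$, contrary to \eqref{greedy}.

\medskip\noi\textit{The total length.}
Suppose that the first $l$ rounds end, and consider only these. Put $\nu=\nu_l$ and $W=\sum_{i\le l}\delta_i$, and call $\delta_i$ the mass of $i$. For each $\sigma$, the indices $i$ with $\sigma\preceq x_i$ and $\nu_i(\sigma)\ge\nu(\sigma)/2$ have total mass at least $\nu(\sigma)/2$. Therefore, by \eqref{greedy},
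\[
\sum_\sigma\nu(\sigma)\,\varphi\bigl(\abs{\sigma},c_0\nu(\sigma)/2\bigr)
\le2\sum_\sigma\sum_{i:\,\sigma\preceq x_i}\delta_i\,\varphi\bigl(\abs{\sigma},c_0\nu_i(\sigma)\bigr)
=2\sum_i\delta_i\Phi_i(\delta_i)\le4W.
\]
Let $\bar\nu(\sigma)=\max\{\nu(\sigma^-),\nu(\sigma),\nu(\sigma^+)\}$. Each string occurs in at most three of these triples, so
\[
\sum_i\delta_i\sum_{\sigma\preceq x_i}\varphi\bigl(\abs{\sigma},c_0\bar\nu(\sigma)/2\bigr)
\le\sum_\sigma\bar\nu(\sigma)\,\varphi\bigl(\abs{\sigma},c_0\bar\nu(\sigma)/2\bigr)\le12W.
\]
Hence the indices $i$ for which the inner sum on the left is at most $24$ have total mass at least $W/2$. For each of them, since $x_i\in S$ and $\varphi$ is monotone, we can choose $\sigma\preceq x_i$ with
\begin{equation}\label{light}
c_0\bar\nu(\sigma)/2<\min\{M^*(\sigma),\eta\}.
\end{equation}

Go through the chosen strings in order of length, and keep $\sigma$ if $I(\sigma)$ is disjoint from $I(\tau)$ for every $\tau$ kept before. Let $G$ be the set of kept strings. For every chosen $\sigma'$, the interval $I(\sigma')$ meets $I(\sigma)$ for some $\sigma\in G$ with $\abs{\sigma}\le\abs{\sigma'}$. Then $\sigma'$ extends $\sigma^-$, $\sigma$, or $\sigma^+$. With \eqref{light}, this gives
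\[
\frac W2\le\sum_{\sigma\in G}3\bar\nu(\sigma)\le\frac6{c_0}\sum_{\sigma\in G}\min\{M^*(\sigma),\eta\}.
\]
The intervals $I(\sigma)$, $\sigma\in G$, are disjoint, and each contains some $a_{t_i}\in[a_{t_0},\alpha)$. At most two of them contain $a_{t_0}$ or $\alpha$, and the others lie in $(a_{t_0},\alpha)$. By Lemma~\ref{mass} (ii), the last sum is at most $2\eta+C_0R(t_0)$. So $W\le R(t_0)/4+\eta/2$. As $\sum_i\varepsilon_i\le\eta$, the bound \eqref{length} follows.

\medskip\noi\textit{The contradiction.}
We enumerate lists $\mathcal F_k$ of closed rational intervals, where $\mathcal F_0$ consists of $[0,1]$. For each $J$ in $\mathcal F_k$, search for $t_0$ with $\omega_{t_0}\in J$, and run the procedure with $\eta=\abs{J}/8$. Put its outputs into $\mathcal F_{k+1}$ as long as their total length stays at most $\abs{J}/2$. Then $\mathcal F_k$ has total length at most $2^{-k}$.

If $\Omega\in J$, then $\Omega$ is an interior point of $J$. So $t_0$ is found, and $R(t_0)\le\abs{J}$. By \eqref{length}, no output of this run is omitted, and one of them contains $\Omega$. Thus every $\mathcal F_k$ covers $\Omega$. This contradicts the Martin-L\"of randomness of $\Omega$.
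\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
The function $\sigma\mapsto\sum_{t:\,a_t\in[\sigma]}(\omega_{t+1}-\omega_t)$ is lower-computable, additive, and at most $1$. So it is at most $C_1M(\sigma)$ for some $C_1\in\N^+$. Now $a_t\in[\alpha_n]$ implies $\alpha-a_t<2^{-n}$, which in turn implies $a_t\in I(\alpha_n)$. Hence
\[
L_n\le D_n\le C_1M^*(\alpha_n),\qquad L_n\le C_1M(\alpha_n).
\]
Put $c=c_0C_1^2$. The first implication follows from Lemma~\ref{core}, since $c_0L_n\le cD_n$ and $M\le M^*$. For the second, apply the lemma to $\psi(n,u)=\varphi(n,u/(c_0C_1))$, and note that $\psi(n,c_0L_n)\le\varphi(n,M(\alpha_n))$ and $\varphi(n,D_n/c)\le\psi(n,M^*(\alpha_n))$.
\end{proof}

\section{Some results on domination and program-size complexity}\label{limits}

One might hope to keep conditions (iii) and (iv) of Theorem~\ref{tadaki} and merely enlarge the class of $T$-convergent reals. For (iii) this is impossible for both Chaitin and strong $T$-randomness, and for (iv) it is impossible for strong $T$-randomness.

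In this section $T<1$ and $\theta=2^{-1/T}$, so that $\theta<1/2$. We use a standard dilution of binary expansions (compare \cite{KMMS20}). For $x\in[0,1)$ with bits $x(1),x(2),\dotsc$, let $\Gamma(x)=\sum_kx(k)\theta^k$. If $x<y$ first differ in the $k$th bit, then $y-x<2^{1-k}$ and
\begin{equation}\label{cantor}
\frac{1-2\theta}{1-\theta}\,\theta^k\le\Gamma(y)-\Gamma(x)\le\frac{\theta^k}{1-\theta}.
\end{equation}
Put $\gamma=\Gamma(\Omega/2)$ and $\gamma'=\Gamma(\Omega/2+1/3)$. Both lie in $(0,1)$.

\begin{theorem}\label{meet}
Let $T\in(0,1)$ be computable. The reals $\gamma$ and $\gamma'$ are r.e.\ and strongly $T$-random. An r.e.\ real is dominated by both of them if and only if it is $T$-convergent.
\end{theorem}

\begin{proof}
The computable sequences of reals $\Gamma(\omega_t/2)$ and $\Gamma(\omega_t/2+1/3)$ increase strictly to $\gamma$ and $\gamma'$. Let $e_t$ and $e'_t$ be their distances from the limits. By \eqref{cantor}, $R(t)=O(e_t^T)$. Choosing rationals between consecutive terms, we get an approximation $\{g_t\}$ of $\gamma$ with $\gamma-g_t\ge e_t$. It satisfies \eqref{star}, so $\gamma$ is strongly $T$-random. The same holds for $\gamma'$. By Theorem~\ref{tadaki}, both dominate all $T$-convergent r.e.\ reals.

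For the converse we use the familiar fact that the grids $2^{-n}\Z$ and $2^{-n}\Z-1/3$ are at distance $2^{-n}/3$. So if $R(t)/2<2^{-n}/3$, then $\omega_t/2$ and $\Omega/2$ share their first $n$ bits, or their translates by $1/3$ do. By \eqref{cantor},
\[
\min\{e_t,e'_t\}^T=O(R(t)).
\]
Let $\beta$ be dominated by both $\gamma$ and $\gamma'$. Given $t$, wait until the approximations that witness the two dominations exceed $\Gamma(\omega_t/2)$ and $\Gamma(\omega_t/2+1/3)$, respectively. Then take a rational $b_t<\beta$ above $b_{t-1}$ and above the two corresponding lower bounds for $\beta$. This gives an approximation of $\beta$ and a constant $C\in\N^+$ with $(\beta-b_t)^T<CR(t)$ for all $t$. Since this inequality is strict, we can find effectively $t_0<t_1<\dotsb$ with
\[
(b_{t_{i+1}}-b_{t_i})^T<C(\omega_{t_{i+1}}-\omega_{t_i}).
\]
So $\{b_{t_i}\}$ is $T$-convergent.
\end{proof}

In other words, $\Omega_U(T)$ is the greatest lower bound of $\gamma$ and $\gamma'$ under domination.

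\begin{corollary}
Let $T\in(0,1)$ be computable. There is no class $\mathcal C$ of r.e.\ reals such that the Chaitin $T$-random r.e.\ reals in $(0,1)$ are exactly those that dominate all members of $\mathcal C$. The same holds for strong $T$-randomness.
\end{corollary}

\begin{proof}
All members of $\mathcal C$ would be $T$-convergent by Theorem~\ref{meet}. So $\Omega_U(T)$ would dominate them, although it is not Chaitin $T$-random.
\end{proof}

The next theorem shows that the conditional complexity in Theorem~\ref{strong} (iv) cannot be replaced by a comparison of unconditional complexities.

\begin{theorem}\label{noninvariant}
Let $T\in(0,1)$ be computable. There are r.e.\ reals $\alpha,\beta\in(0,1)$ such that
\[
H(\alpha_n)=H(\beta_n)+O(1)\qquad\text{and}\qquad H(\Omega_{\lfloor Tn\rfloor})\le H(\alpha_n)+O(1),
\]
while $\beta$ is strongly $T$-random and $\alpha$ is not.
\end{theorem}

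\begin{proof}
The real $\alpha$ will grow by a multiple of $\theta^{\abs{\tau}}$ when a new prefix $\tau$ of $\omega_t$ appears, except inside certain windows. Long windows destroy \eqref{star}. We keep a window open only as long as we can afford to make the current prefixes of $\omega_t$ the simplest strings in it, up to a constant.

\medskip\noi\textit{Construction.}
For $j\ge1$, let $k_j=4^j$. Let $\{d_j\}$ be a computable sequence with $1\le d_j\le j$ that takes every positive integer value infinitely often. A string $\rho$ of length $k_j$ has \textit{order} $d=d_j$, and its \textit{window} is $\{\rho v\mid1\le\abs{v}\le d\}$. The windows are pairwise disjoint and contain no string of any length $k_i$. Let $y(\rho)$ and $y_t(\rho)$ be the sums of $m$ and $m_t$ over the window of $\rho$. For a string $w$ of length $d$ with binary value $\bar w\in\{0,\dots,2^d-1\}$, put
\[
h(\rho,w)=2^{\bar w-2^d-d-\abs{\rho}}.
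\]
We enumerate a set $A$ of strings. At stage $t\ge1$, perform the following two steps for $j=1,\dots,t$ in turn, where $\rho=(\omega_t)_{k_j}$ and $\rho w=(\omega_t)_{k_j+d_j}$.
\begin{enumerate}
\item If $\rho\notin A$, put $\rho$ into $A$. In that case also \textit{open} $\rho$, unless $\rho'1\preceq\rho$ for some currently open $\rho'$ of the same order.
\item If $\rho$ is open and $y_t(\rho)>h(\rho,w)$, \textit{close} $\rho$ for good. If $\rho$ is open and $y_t(\rho)\le h(\rho,w)$, call $t$ a \textit{good} stage for $(\rho,w)$.
\end{enumerate}
At the end of the stage, put into $A$ every prefix of $\omega_t$ of length at most $k_t+d_t$ that is not in the window of an open string.

A string is \textit{permanent} if it is opened and never closed. Let $\alpha=(1-2\theta)\sum_{\tau\in A}\theta^{\abs{\tau}}$, so that $0<\alpha<1$. Let $\alpha^{(t)}$ be the value of this expression after stage $t$, with $\alpha^{(0)}=0$. A new string of length $k_t$ enters $A$ at stage $t$. Hence $\alpha$ has an approximation with $\alpha^{(t)}<a_t<\alpha^{(t+1)}$.

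\medskip\noi\textit{Claim 1. There is a constant $C$ such that $m(\tau)\le Cm(\Omega_{\abs{\tau}})$ whenever $\tau$ is in the window of a permanent prefix of $\Omega$.}

For $\rho$ of order $d$, $\abs{w}=d$, and $1\le l\le d$, let $z(\rho,w,l)$ be the supremum of $\sum_{\abs{v}=l}m_t(\rho v)$ over the good stages $t$ for $(\rho,w)$, or $0$ if there are none. As $m_t$ is nondecreasing in $t$,
\[
\sum_lz(\rho,w,l)\le\min\{h(\rho,w),\,y(\rho)\}.
\]
We bound the sum of all values of $z$.

A permanent $\rho$ of order $d$ contributes at most $\sum_wh(\rho,w)<2^{-d-\abs{\rho}}$. By step (i), the strings $\rho1$ with $\rho$ permanent of order $d$ form a prefix-free set. So all permanent strings together contribute at most $\sum_{d\ge1}2\cdot2^{-d}=2$.

Suppose that $\rho$ is closed at a stage when $w=w^*$. Then $(\rho,w)$ has good stages only if $\bar w\le\bar w^*$, and $\sum_{\bar w<\bar w^*}h(\rho,w)<h(\rho,w^*)<y(\rho)$. So $\rho$ contributes at most $2y(\rho)$. The windows being disjoint, all closed strings together contribute at most $2$.

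Assign the weight $z(\rho,w,l)$ to the prefix of $\rho w$ of length $\abs{\rho}+l$. The total weight of a string is a lower-computable function with finite sum, and hence is at most $Cm$ for some $C$. If $\rho$ is permanent and $\rho w$ is a prefix of $\Omega$, then all large stages are good for $(\rho,w)$. Thus $\sum_{\abs{v}=l}m(\rho v)=z(\rho,w,l)\le Cm(\Omega_{\abs{\rho}+l})$, which proves the claim.

\medskip\noi\textit{Claim 2. $H(\Omega_{\lfloor Tn\rfloor})\le H(\alpha_n)+O(1)$.}

Fix $e\in\N$ with $(1-2\theta)\theta^{-e}\ge2$. For large $n$, let $k=\lfloor Tn\rfloor-e$, so that $(1-2\theta)\theta^k\ge2^{1-n}$. From $\alpha_n$ we can find $t$ with $\alpha-\alpha^{(t)}<2^{1-n}$. No string of length at most $k$ enters $A$ after stage $t$. The string $\tau=(\omega_t)_k$ satisfies $H(\tau)\le H(\alpha_n)+O(1)$, so it suffices to show that $H(\Omega_k)\le H(\tau)+O(1)$.

Suppose that $\tau\ne\Omega_k$. Then $\Omega_k$ has not entered $A$ by stage $t$, so it never does. It therefore lies in the window of a permanent string $\rho$. This $\rho$ entered $A$ by stage $t$ and is a prefix of $\Omega$, so it is a prefix of $\omega_t$. Thus $\tau$ is in the window of $\rho$, and Claim 1 applies.

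\medskip\noi\textit{Claim 3. $\alpha$ is not strongly $T$-random.}

Let $t_j$ be the stage at which $\Omega_{k_j}$ enters $A$, that is, the least $t\ge j$ with $(\omega_t)_{k_j}=\Omega_{k_j}$. For all large $j$,
\begin{equation}\label{quiet}
t_j>j,\ \text{ and no string shorter than $k_j$ is closed at a stage $\ge t_j$.}
\end{equation}
Indeed, otherwise $\Omega_{k_j}=(\omega_t)_{k_j}$, where $t$ is either $j$ or the closing stage of a string of length at most $k_j/4$. Then $H(\Omega_{k_j})\le k_j/4+O(j)$, which is false for large $j$.

Next, for every $d\ge1$ there is a permanent $\rho$ of order $d$ such that $\rho1$ is a prefix of $\Omega$. Suppose that there is none, and let $\rho=\Omega_{k_j}$ with $j$ large and $d_j=d$. A string $\rho'$ that prevented the opening of $\rho$ would be permanent by \eqref{quiet}, contrary to our supposition. So $\rho$ is opened. If it is later closed, then $y(\rho)>2^{-2^d-d-k_j}$. This gives $H(\Omega_{k_j})\le k_j+O(1)$, with a constant depending only on $d$, which is false for large $j$. So $\rho$ is permanent, and the next bit of $\Omega$ must be $0$. Thus $\Omega$ has only zeros on an infinite computable set of positions, contradicting its randomness.

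Now let $d$ be large, and take such a $\rho$, of length $k_j$. Since $j\ge d$, \eqref{quiet} holds. Every string that enters $A$ after stage $t_j$ is comparable with $\rho$. A prefix of $\rho$ that is missing from $A$ after stage $t_j$ is in the window of a shorter open string, so by \eqref{quiet} it never enters. Nor does any string in the window of $\rho$. Hence
\[
\alpha-a_{t_j}\le(1-2\theta)\sum_{l>d}2^l\theta^{k_j+l}=\theta^{k_j}(2\theta)^{d+1}.
\]
On the other hand, $t_j>j$ gives $\omega_{t_j-1}<0.\rho$, so $R(t_j-1)\ge2^{-k_j-1}$. Since $R(t_j)\asymp R(t_j-1)$ and $\theta^T=1/2$, we obtain
\[
(\alpha-a_{t_j})^T/R(t_j)=O\bigl((2\theta)^{Td}\bigr),
\]
which tends to $0$ as $d\to\infty$. So \eqref{star} fails, and the claim follows.

\medskip
Finally, let $\beta=(\alpha+\gamma)/2$, with $\gamma$ and $\{g_t\}$ as in Theorem~\ref{meet}. The approximation $\{(a_t+g_t)/2\}$ of $\beta$ satisfies \eqref{star}, so $\beta$ is strongly $T$-random. Since $\beta$ dominates $\alpha$, we have $H(\alpha_n)\le H(\beta_n)+O(1)$.

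For the reverse inequality we use the standard bound for a sum of r.e.\ reals (see \cite{DH10}). Each of $\alpha_n$ and $\gamma_n$ yields a stage at which the corresponding approximation is within $2^{1-n}$ of its limit, and the later of the two stages serves for both. So $H(\beta_n)\le\max\{H(\alpha_n),H(\gamma_n)\}+O(1)$. By the definition of $\gamma$ and Claim 2, $H(\gamma_n)\le H(\Omega_{\lfloor Tn\rfloor})+O(1)\le H(\alpha_n)+O(1)$.
\end{proof}

\section{Concluding remarks}\label{conclusion}

For computable $T\in(0,1)$, each of the four notions of partial randomness considered here is now described, for r.e.\ reals, by the speed of an arbitrary approximation. For Chaitin $T$-randomness, all nine of Tadaki's conditions have counterparts. For strong and energy randomness, the remainder of $\Omega$ takes over the role of the $T$-convergent sequences. We have not given, for these two notions, a representation of $\alpha$ as a sum or series, as in conditions (v)--(vii) of Theorems~\ref{tadaki} and \ref{chaitin}. It would be interesting to find one.

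\end{document}
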